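# Constant and Doubly Logarithmic Keys for Secure Distributed Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure distributed hypothesis testing, clients holding i.i.d. samples let a server identify the class of the sampled distribution while hiding which member of the class it is. One shared key bit is known to handle two distributions against one, however small the error $\varepsilon$. We ask which other problems can be solved with a key that does not grow as $\varepsilon\to0$. For finite classes with full support, we prove that a bounded key suffices if and only if some affine map keeps the classes apart and sends each into an orbit of a finite group. When orbits are relaxed to spheres, $O(\log\log(1/\varepsilon))$ key bits suffice, with perfect privacy. Finally, we show that this rate is optimal. For almost every set of $q+1$ distributions in convex position on $q\ge3$ letters, tested against any further distribution, the shortest key has length $\Theta(\log\log(1/\varepsilon))$.

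## I. Introduction

Suppose that $n$ clients each draw a sample from an unknown distribution $\mu$ and send one message to a server, which must decide whether $\mu\in\mathcal H_0$ or $\mu\in\mathcal H_1$. Kurri, Narayanan, Prabhakaran and Sahasranand [1] call such a test secure if the messages have nearly the same law for any two members of one class. They named the problem secure distributed hypothesis testing (SDHT), and showed that in general the clients need a key that is hidden from the server.

Their two keyed schemes have very different costs. The first tests two distributions against one with a single key bit, which tells all clients whether to flip their messages. More clients make the error as small as desired, and the same bit protects all of them. The second handles general classes by securely evaluating a detector. Its key length is polynomial in $n$, and so polylogarithmic in the inverse error.

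We ask what separates these situations: *for which classes does one fixed key protect arbitrarily many clients?*

### Our Contributions

We first answer this question for all finite classes with full support. A bounded key suffices exactly when an affine map keeps the classes disjoint and places each in an orbit of a finite group. The converse allows any number of clients, different channels at different clients, and imperfect privacy.

The two orbits need not be distinct. For example, every partition of the vertices of a regular polygon into two classes can be tested with a constant key, although masking by a random rotation would erase the class. Our scheme lets a constant number of clients send an additional hint. These clients cannot identify $\mu$ with certainty, yet their hint never misleads the server and preserves perfect privacy.

Next, we show that classes on concentric spheres can be tested with exponentially small error, perfect privacy and $O(\log n)$ key bits. For these classes, the key is exponentially shorter than in the general scheme of [1].

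Finally, we prove a matching lower bound, whose source is arithmetic. On three letters, let $\mathcal H_0$ be the vertices of a convex quadrilateral and let $\mathcal H_1$ be a fifth distribution. A constant key suffices for a dense set of quadrilaterals. For almost every quadrilateral, however, the optimal key length is $\Theta(\log\log(1/\varepsilon))$.

### Related Work

The closest work is [1], whose one-bit scheme is the case $G=\{\pm1\}$ of our group construction. Its general scheme uses private simultaneous messages (PSM) protocols [2], [3]. We use PSM among only a constant number of clients. Secure testing between two parties is studied in [4], [5].

Subsets of orbits of finite isometry groups are called *subtransitive*. Leader, Russell and Walters studied them in Euclidean Ramsey theory [6]; see [8] for recent developments. They proved that almost no cyclic quadrilateral is subtransitive [7], by forming a determinant and checking that it is nonzero at a nonconvex configuration. Lemma 6 below is a quantitative version of their idea.

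Our lower bound also borrows from work on mixtures of product distributions. Converting multilinear moments into power moments is the "synthetic bits" method of Gordon, Mazaheri, Rabani and Schulman [9]. We carry it out with the barycentric spanners of Awerbuch and Kleinberg [10]; see also [11]. Theorem 2 uses a theorem of Kane on designs [12].

### Notation

The domain $\mathcal X$ has $q\ge2$ letters. The classes $\mathcal H_0,\mathcal H_1$ are finite, nonempty and disjoint. Their union is $\mathcal H$, and $c(\mu)$ is the class of $\mu$. **Throughout, all members of $\mathcal H$ have full support**, and $\tau=\min_{\mu\in\mathcal H,\,x\in\mathcal X}\mu(x)>0$.

We write $W\circ\mu$ for the output law of a channel $W$ on input $\mu$, and $\|\cdot\|$ for the Euclidean norm. The logarithm $\log$ is binary. Implied constants may depend on the classes. "Almost every" refers to Lebesgue measure.

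## II. Problem Statement

**Definition 1** (SDHT [1]). A scheme with $n$ samples and $K$ key values consists of channels $W_{i,k}$ from $\mathcal X$ to finite alphabets $\mathcal Y_i$, for $i\in[n]$ and $k\in[K]$, together with a decision rule. The key $k$ is uniform on $[K]$ and independent of the samples. Client $i$ applies $W_{i,k}$ to its sample. The laws of the messages with and without conditioning on the key are

$$Q_{k,\mu}=\prod_{i=1}^n (W_{i,k}\circ\mu),\qquad P^\mu=\frac1K\sum_{k=1}^KQ_{k,\mu}.$$

The scheme is an $(\varepsilon,\delta)$-SDHT scheme if it has the following properties.

- *Correctness:* for every $\mu\in\mathcal H$, the rule outputs $c(\mu)$ with probability at least $1-\varepsilon$ under $P^\mu$.
- *Privacy:* $d_{\rm TV}(P^\mu,P^{\mu'})\le\delta$ whenever $c(\mu)=c(\mu')$.

The *key length* $\kappa(\varepsilon)$ is the least value of $\log K$ over all $(\varepsilon,\varepsilon)$-SDHT schemes, with no limit on samples or communication.

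An affine map on distributions has the form $\phi(\mu)=\sum_x\mu(x)\phi_x$, with $\phi_x\in\mathbb R^m$. Call it *separating* if $\phi(\mathcal H_0)\cap\phi(\mathcal H_1)=\emptyset$.

**Definition 2.** The pair $(\mathcal H_0,\mathcal H_1)$ is *finitely symmetric* if, for some $m$, there are a separating affine map $\phi$ into $\mathbb R^m$ and a finite group $G\subset O(m)$ such that each $\phi(\mathcal H_b)$ lies in a single orbit of $G$. The pair is *spherical* if there is a separating affine map $\phi$ for which $\|\phi(\mu)\|$ is constant on each class. The two orbits, or the two radii, may coincide.

**Remark 1.** Our converse proofs use the following pseudometric. For $u=(k,\mu)$, let $p_u(i,y)=(W_{i,k}\circ\mu)(y)$, and put

$$h_i(u,v)^2=\sum_y\Big(\sqrt{p_u(i,y)}-\sqrt{p_v(i,y)}\Big)^2\le2,\qquad D(u,v)^2=\sum_ih_i(u,v)^2.$$

Since $Q_u$ and $Q_v$ are product distributions,

$$\sum_{y^n}\sqrt{Q_u(y^n)Q_v(y^n)}=\prod_i\Big(1-\tfrac12h_i(u,v)^2\Big)\le e^{-D(u,v)^2/2}.\tag{1}$$

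Full support gives, for all keys $k$ and all $\mu,\nu\in\mathcal H$,

$$p_{k,\mu}(i,y)\ge\tau\,p_{k,\nu}(i,y).\tag{2}$$

## III. Main Results

Our first result characterizes the problems that admit a bounded key.

**Theorem 1.** *The following are equivalent.*

*(a) $\kappa(\varepsilon)$ is bounded as $\varepsilon\to0$.*

*(b) $(\mathcal H_0,\mathcal H_1)$ is finitely symmetric.*

*(c) For some fixed $K$ and all large $n$, there is an $(e^{-\Omega(n)},0)$-SDHT scheme with $n$ samples, $K$ key values and $n+O(1)$ bits of communication.*

On two letters, the condition leaves little room beyond the example of [1].

**Corollary 1.** *For classes of Bernoulli distributions, $\kappa$ is bounded if and only if each class has at most two members and, when both have two, their midpoints agree.*

On larger domains, it recovers the sets studied in [6], [7].

**Corollary 2.** *A class $\mathcal H_0$ has bounded key length against every full-support singleton $\{\nu\}$ with $\nu\notin\mathcal H_0$ if and only if $\mathcal H_0$ is affinely equivalent to a subtransitive set.*

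In particular, any affinely independent class has bounded key length against a singleton, since it is an affine copy of a regular simplex.

Replacing the finite group by the rotation group has only a small cost.

**Theorem 2.** *If $(\mathcal H_0,\mathcal H_1)$ is spherical, then for all large $n$ there is an $(e^{-\Omega(n)},0)$-SDHT scheme with $n$ samples, $O(\log n)$ key bits and $n+O(\log n)$ bits of communication. Hence $\kappa(\varepsilon)=O(\log\log(1/\varepsilon))$.*

This cost is almost always unavoidable once a class has more members than the domain has letters.

**Theorem 3.** *Fix linearly independent distributions $\mu_1,\dots,\mu_q$. The following holds for almost every distribution $\mu_0$. Whenever $\mathcal H_0\supseteq\{\mu_0,\dots,\mu_q\}$, every $(\varepsilon,\varepsilon)$-SDHT scheme with $K$ key values satisfies*

$$\ln(1/\varepsilon)=O\big(K^3\ln(2K)\big).$$

*Hence $\kappa(\varepsilon)\ge(\frac13-o(1))\log\log(1/\varepsilon)$.*

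The two bounds meet on a set of problems of positive measure.

**Corollary 3.** *Let $q\ge3$. For almost every class $\mathcal H_0$ of $q+1$ distributions in convex position, and every singleton $\mathcal H_1$,*

$$\kappa(\varepsilon)=\Theta(\log\log(1/\varepsilon)).$$

*For $q=3$, the upper bound can be taken to be $\log\log(1/\varepsilon)+O(1)$, and the convex quadrilaterals with bounded key length against every singleton form a dense null set.*

## IV. Proofs

Lemmas 4–6 and the corollaries are proved in the Appendix.

### Proof of Theorem 1: Achievability

Clearly (c) implies (a). To prove that (b) implies (c), we use two devices, both of which reappear in Theorem 2.

The first sends a vector. Let $\psi$ be an affine map into $\mathbb R^N$, and let $g\in O(N)$ be determined by the key. Fix $\alpha\in(0,1]$ with $\alpha\|\psi_x\|\le1$ for all $x$. Assign the $N$ coordinates cyclically to $n$ clients. A client with coordinate $j$ and sample $x$ sends a bit of mean $(1+\alpha(g\psi_x)_j)/2$.

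Given $g$, these bits are independent with means $(1+\alpha z_j)/2$, where $z=g\psi(\mu)$. Denote their law by $\mathsf B_n(z)$. By Hoeffding's inequality, the server can estimate $z$ to any fixed accuracy with failure probability $e^{-\Omega(n)}$.

The second device sends a hint whose law depends on $\mu$ in an exactly prescribed way.

**Lemma 1.** *Let $(\pi_\mu)_{\mu\in\mathcal H}$ be probability measures on a set $\mathcal P$ whose densities, with respect to a common measure, lie between two positive constants. There is a constant $d$ with the following property.*

*Let $F_g:\mathcal P\to\{0,1\}^L$ be a possibly random map, indexed by a value $g$ known to the clients. Using $O(L)$ further bits of key and communication, $d$ clients can reveal a hint that, given $g$, is distributed as $F_g(w)$ with $w\sim\pi_\mu$. Given the hint, the law of their messages depends on neither $g$ nor $\mu$.*

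*Proof.* Let $\hat\mu:\mathcal X^d\to\mathcal H$ return a member nearest to the empirical distribution. The stochastic matrix $E_{\mu\nu}=\Pr_\mu[\hat\mu=\nu]$ tends to the identity as $d\to\infty$. For large $d$, put

$$\sigma_\nu=\sum_\mu(E^{-1})_{\nu\mu}\pi_\mu.$$

The rows of $E^{-1}$ sum to one, so $\sigma_\nu$ has total mass one. Since $E^{-1}\to I$, the density bounds make $\sigma_\nu$ nonnegative for large $d$. Fix such a $d$. Because $\sum_\nu E_{\mu\nu}\sigma_\nu=\pi_\mu$, a draw from $\sigma_{\hat\mu(X^d)}$ has law exactly $\pi_\mu$.

The first client privately draws $w_x\sim\sigma_{\hat\mu(x)}$ for every $x\in\mathcal X^d$ and forms the table $t(x)=F_g(w_x)$. It remains to reveal $t(X^d)$ and nothing else.

Every Boolean function of finitely many finite inputs has a perfect PSM protocol [2]. That is, with a uniform key from a finite set, each party sends one message, the messages determine the function value, and their law depends on the inputs only through that value. Apply such a protocol, with independent keys, to each of the $L$ bits of $t(X^d)$. Each instance evaluates the same fixed function of a one-bit table and $d$ samples, so it has constant cost. ∎

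Now let $\phi$ and $G$ witness (b). If the two orbits are distinct, choose $g$ uniformly from $G$ and send $z=g\phi(\mu)$. This vector is uniform on the orbit of the class, which gives perfect privacy. The server decodes $z$ and identifies its orbit.

Suppose instead that both classes lie in one orbit $\mathcal O$. Fix $o\in\mathcal O$ and a large integer $r$, and define

$$\psi(\mu)=(\underbrace{\phi(\mu),\dots,\phi(\mu)}_{r},\underbrace{o,\dots,o}_{r}).$$

Let $\Gamma=G^{2r}\rtimes S_{2r}$ act by permuting the $2r$ blocks and applying an element of $G$ to each. Given a colouring $\chi:\mathcal O^{2r}\to\{0,1\}$, call $w\in\Gamma$ *proper* if $\chi(w\psi(\nu))=c(\nu)$ for all $\nu\in\mathcal H$.

**Claim.** *For large $r$, some colouring uses both colours and has the following property. Whenever $\chi(y)=c(\mu)$, there is a proper $w$ with $w\psi(\mu)=y$.*

*Proof.* Colour uniformly at random, and fix $y$ and $\mu$. For each $r$-subset $S\subset[2r]$, choose $w_S\in\Gamma$ that moves the first $r$ blocks to $S$ and satisfies $w_S\psi(\mu)=y$. If $\phi(\nu)\ne\phi(\mu)$, then $w_S\psi(\nu)$ differs from $y$ in exactly the blocks of $S$. Distinct sets $S$ therefore give disjoint sets of such points.

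Consider the event that $\chi(w_S\psi(\nu))=c(\nu)$ for every $\nu$ with $\phi(\nu)\neq\phi(\mu)$. Since $\phi$ is separating, these requirements are consistent, and the event has probability at least $2^{-|\mathcal H|}$. The events are independent over $S$. The probability that they all fail for some pair $(y,\mu)$ is at most

$$|\mathcal H|\,|\mathcal O|^{2r}\big(1-2^{-|\mathcal H|}\big)^{\binom{2r}r},$$

which is less than one for large $r$. A colouring with no such failure has the stated property. It uses both colours because both classes are nonempty. ∎

Fix this colouring, and let $\mathcal P$ be the set of proper elements. Define $\pi_\mu$ by choosing $y$ uniformly from $\chi^{-1}(c(\mu))$, and then choosing a uniformly random proper $w$ with $w\psi(\mu)=y$. Every $\pi_\mu$ has full support on the finite set $\mathcal P$, so Lemma 1 applies.

The key contains a uniform $g\in\Gamma$. The first $d$ clients reveal the hint $\gamma=gw^{-1}$, with $w\sim\pi_\mu$. The others send $z=g\psi(\mu)$. The server decodes $z$ and outputs

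$$\chi(\gamma^{-1}z)=\chi(w\psi(\mu))=c(\mu).$$

It errs only if it decodes $z$ incorrectly, which has probability $e^{-\Omega(n)}$.

The messages are generated from $(\gamma,z)$ by a channel that does not depend on $\mu$. Moreover, $\gamma$ is uniform and independent of $w$, while $\gamma^{-1}z=w\psi(\mu)$ is uniform on $\chi^{-1}(c(\mu))$. The law of $(\gamma,z)$ thus depends only on $c(\mu)$, and privacy is perfect. The key and the hint messages have constant length, which proves (c). ∎

### Proof of Theorem 1: Converse

We start with one consequence of correctness and one of privacy. Let $U=[K]\times\mathcal H$.

**Lemma 2.** *In an $(\varepsilon,\delta)$-SDHT scheme, for every $\mu\in\mathcal H_0$ and $\nu\in\mathcal H_1$, some key $k$ satisfies*

$$D((k,\mu),(k,\nu))^2\ge\sqrt\tau\,\ln\frac1{4\varepsilon}.$$

*Proof.* For some $k$, the conditional error probabilities $e_0,e_1$ under $\mu,\nu$ sum to at most $2\varepsilon$. By Cauchy–Schwarz on each decision region, the product in (1) is at most $\sqrt{e_0}+\sqrt{e_1}\le2\sqrt\varepsilon$. By (2), each factor $\beta_i=1-h_i^2/2$ is at least $\sqrt\tau$. Hence $\ln(1/\beta_i)\le(1-\beta_i)/\beta_i\le h_i^2/(2\sqrt\tau)$. Sum over $i$. ∎

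**Lemma 3.** *Suppose that $S\subseteq U$ and that $D(u,v)\ge R$ whenever $u\in S$ and $v\notin S$. Put $A_\mu=\sum_{k:(k,\mu)\in S}Q_{k,\mu}$. If the scheme is $\delta$-private and $c(\mu)=c(\mu')$, then*

$$\|A_\mu-A_{\mu'}\|_1\le2K\delta+|U|^2e^{-R^2/2}.$$

*Proof.* Let $A=\sum_{u\in S}Q_u$ and $B=\sum_{v\notin S}Q_v$. Pointwise, $|A_\mu-A_{\mu'}|$ is at most $A$, and also at most $K|P^\mu-P^{\mu'}|+B$. It is therefore at most $K|P^\mu-P^{\mu'}|+\min(A,B)$. Now use

$$\min(A,B)\le\sqrt{AB}\le\sum_{u\in S,\,v\notin S}\sqrt{Q_uQ_v},$$

sum over the messages, and apply (1). ∎

Assume (a). Then one value of $K$ admits $(\varepsilon,\varepsilon)$-SDHT schemes for arbitrarily small $\varepsilon$. In this proof, constants may depend on $K$ but not on the scheme. Fix $R$ with $|U|^2e^{-R^2/2}<1/2$, and take $\varepsilon<1/(4K)$.

Join $u,v\in U$ when $D(u,v)<R$, and call the connected components *clusters*. Each has diameter at most $|U|R$. Apply Lemma 3 to a cluster. The total masses of $A_\mu$ and $A_{\mu'}$ are integers that differ by less than one. Thus each cluster contains equally many pairs $(\cdot,\mu)$ and $(\cdot,\mu')$ whenever $c(\mu)=c(\mu')$.

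Call an array $a\in\mathbb R^U$ *affine* if each $a(k,\cdot)$ is the restriction of an affine function. Let $V$ be the space of affine arrays that are constant on clusters. Each $a\in V$ gives an affine map $\phi(\mu)=(a(k,\mu))_{k\in[K]}$. By the equality of counts, $\phi$ sends each class into one orbit of the coordinate permutation group $S_K$. It suffices to show that, for small $\varepsilon$, some $a\in V$ gives a separating map.

Suppose that none does. A real vector space is not a finite union of proper subspaces. So there are $\mu\in\mathcal H_0$ and $\nu\in\mathcal H_1$ with $a(k,\mu)=a(k,\nu)$ for all $a\in V$ and all $k$. Take $k$ from Lemma 2. Let $\mathcal C$ be the smallest set of keys containing $k$ for which $\mathcal C\times\mathcal H$ is a union of clusters. Write $u\sim v$ if $u,v\in\mathcal C\times\mathcal H$ lie in the same cluster.

An affine array on $\mathcal C\times\mathcal H$ that is constant on clusters extends by zero to a member of $V$. By linear algebra, every affine array therefore satisfies

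$$|a(k,\mu)-a(k,\nu)|\le C_1\max_{u\sim v}|a(u)-a(v)|.\tag{3}$$

There are finitely many partitions of $U$, so $C_1$ can be chosen independently of the scheme.

Fix $(i,y)$ and consider the affine array $a(u)=p_u(i,y)$. Put

$$s=\sqrt{a(k,\mu)},\qquad \eta=\max_{u\sim v}\big|\sqrt{a(u)}-\sqrt{a(v)}\big|.$$

A move within a cluster increases $\sqrt a$ by at most $\eta$. By (2), changing the distribution while keeping the key multiplies $\sqrt a$ by at most $\tau^{-1/2}$. Every $u\in\mathcal C\times\mathcal H$ is reached from $(k,\mu)$ in at most $|U|$ such moves, so $\sqrt{a(u)}\le C_2(s+\eta)$. We claim that

$$\big|\sqrt{a(k,\mu)}-\sqrt{a(k,\nu)}\big|\le C_3\eta.\tag{4}$$

If $s\le \eta$, this follows from (2). If $s>\eta$, then $|a(u)-a(v)|\le4C_2s\eta$ for $u\sim v$. In that case (4) follows from (3) after division by $\sqrt{a(k,\mu)}+\sqrt{a(k,\nu)}\ge s$.

Squaring (4) and summing over $(i,y)$ gives

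$$D((k,\mu),(k,\nu))^2\le C_3^2\sum_{u\sim v}D(u,v)^2\le C_3^2|U|^4R^2.$$

For small $\varepsilon$, this contradicts Lemma 2. Hence (a) implies (b). ∎

### Proof of Theorem 2

We first let the key contain a Haar-random rotation, and then replace it by a short key. Let $\phi$ witness that the pair is spherical.

If the radii differ, regard $\phi$ as a map into $\mathbb R^N$ with $N\ge2$. The clients send $z=g\phi(\mu)$ for a Haar-random $g\in SO(N)$. The law of $z$ depends only on the class, and the server decides by estimating $\|z\|$.

If the radii agree, append a constant coordinate to $\phi$ and rescale. The vectors $\phi(\mu)\in\mathbb R^m$, for $\mu\in\mathcal H$, are now unit vectors with a common nonzero last coordinate. The next lemma is a continuous counterpart of the colouring claim.

**Lemma 4.** *There are disjoint compact sets $T_0,T_1\subset[-1,1]$ of positive length, and probability measures $\pi_\mu$ on a set $\mathcal P\subseteq\{w\in\mathbb R^m:\|w\|\le3\}$, with the following properties. Their Lebesgue densities on $\mathcal P$ lie between two positive constants. Under $\pi_\mu$, the variable $\langle w,\phi(\mu)\rangle$ is uniform on $T_{c(\mu)}$.*

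Put $N=m+1\ge3$, and define the unit vectors

$$\psi(\mu)=(\phi(\mu),0),\qquad\hat w=\tfrac13\Big(w,\sqrt{9-\|w\|^2}\Big).$$

Let $g$ be Haar-random in $SO(N)$, and let $n$ clients send $g\psi(\mu)$. Define $F_g(w)$ by drawing from $\mathsf B_n(g\hat w)$ and recording the number of ones for each coordinate. This takes $L=O(\log n)$ bits. By Lemma 1, a further $d$ clients reveal $F_g(w)$, with $w\sim\pi_\mu$, using $O(\log n)$ bits of key and communication.

The server estimates $g\psi(\mu)$ and $g\hat w$, and hence their inner product $\langle w,\phi(\mu)\rangle/3$. The sets $T_0$ and $T_1$ are a positive distance apart, so the error is $e^{-\Omega(n)}$, uniformly in $g$.

The group $SO(N)$ is transitive on pairs of unit vectors with a given inner product. By Lemma 4, the law of $(g\psi(\mu),g\hat w)$ thus depends only on $c(\mu)$. Privacy is perfect.

In both cases, the conditional probability given $g$ of any value of the $n$ bits and the hint, if present, is a polynomial of degree at most $2n$ in the entries of $g$. We use the following special case of Kane's result.

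**Theorem 4** ([12, Theorem 10]). *Let $\mathcal F$ be a translation-invariant space of continuous real functions on a compact path-connected group. Suppose that $\mathcal F$ contains the constants and has finite dimension $M\ge3$. Then there is a list of at most $M^2$ group elements on which the average of every $f\in\mathcal F$ equals its Haar integral.*

Apply this to the polynomials of degree at most $2n$ on $SO(N)$, for which $M\le(2n+1)^{N^2}$. Choosing $g$ uniformly from the resulting list costs $O(\log n)$ key bits and leaves every message law unchanged. Renaming $n+d$ as $n$ completes the proof. ∎

### Proof of Theorem 3

Write $\mu_0=\sum_{j=1}^q\lambda_j\mu_j$, where necessarily $\sum_j\lambda_j=1$. From a scheme with a short key, we will extract vectors $v_0,\dots,v_q$ that obey this same relation and are extremely close to being permutations of one another. The first lemma below supplies the permutations. The second shows that, for almost every $\lambda$, such vectors must nearly coincide.

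**Lemma 5.** *Let $x,y\in[-1,1]^K$ and $\eta>0$. If $|\sum_kx_k^r-\sum_ky_k^r|\le\eta$ for $r=1,\dots,K$, then some permutation matrix $\Pi$ satisfies $\|x-\Pi y\|_\infty\le8K^2\eta^{1/K}$.*

**Lemma 6.** *For almost every $\lambda\in\mathbb R^q$ with $\sum_j\lambda_j=1$, there is a constant $C$ with the following property. For every $K$, all $K\times K$ permutation matrices $\Pi_1,\dots,\Pi_q$, and every $v\in\mathbb R^K$,*

$$\max_j\|\Pi_jv-v\|\le e^{CK^2\ln(2K)}\Big\|v-\sum_j\lambda_j\Pi_jv\Big\|.$$

The map $\mu_0\mapsto\lambda$ is an affine isomorphism of hyperplanes, so Lemma 6 applies for almost every $\mu_0$. Suppose that a scheme satisfies $\ln(1/\varepsilon)\ge C_0K^3\ln(2K)$. By increasing $\varepsilon$, we may assume that

$$\ell:=\ln(1/\varepsilon)=C_0K^3\ln(2K).$$

We derive a contradiction when $C_0$ is large. The implied constants below do not depend on $K$, on $C_0$ or on the scheme.

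*Step 1: Selecting clients.* Fix $\nu\in\mathcal H_1$ and write $\nu=\sum_{j=1}^q\beta_j\mu_j$, with $\sum_j\beta_j=1$. By (2), pointwise,

$$\big|\sqrt{p_{k,\nu}}-\sqrt{p_{k,\mu_1}}\big|\le(1+\tau^{-1/2})\sum_j|\beta_j|\,\big|\sqrt{p_{k,\mu_j}}-\sqrt{p_{k,\mu_1}}\big|.$$

From now on, abbreviate $(k,\mu_j)$ to $(k,j)$. Put $U=[K]\times\{0,\dots,q\}$ and $N=|U|$. The last inequality and Lemma 2 give

$$\max_{k,j,j'}D((k,j),(k,j'))^2=\Omega(\ell).$$

For large $C_0$, this maximum exceeds $L:=3(KN+1)$. Deleting a client preserves privacy and lowers the maximum by at most $2$. Delete clients until it lies in $[L,L+2]$. Hereafter $D$ and $Q_u$ refer to the remaining clients, and we use only privacy among $\mu_0,\dots,\mu_q$.

Let the maximum be attained at $u_0,u_1\in U$, which share a key $k_0$. Greedily form $KN+1$ disjoint blocks of clients such that each block $b$ satisfies

$$1\le\sum_{i\in b}h_i(u_0,u_1)^2\le3.\tag{5}$$

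*Step 2: Selecting keys.* Join keys $k,k'$ if $D((k,j),(k',j'))<\sqrt{2\ell}$ for some $j,j'$. Let $\mathcal C$ be the component of $k_0$, and let $S=\mathcal C\times\{0,\dots,q\}$. Every $u\in S$ satisfies

$$D(u,u_0)\le\Delta:=K\big(\sqrt{2\ell}+\sqrt{L+2}\big)=O(K\sqrt\ell).$$

Put $A_j=\sum_{k\in\mathcal C}Q_{k,j}$. Lemma 3, applied to the distributions $\mu_0,\dots,\mu_q$, gives

$$\|A_j-A_0\|_1\le2N^2e^{-\ell}.\tag{6}$$

*Step 3: A statistic for each block.* With the convention $0/0=0$, define

$$t_i(y)=\frac{p_{u_1}(i,y)-p_{u_0}(i,y)}{p_{u_1}(i,y)+p_{u_0}(i,y)},\qquad T_b=\sum_{i\in b}\big(t_i(Y_i)-\mathbb E_{u_0}t_i\big),$$

where $Y_i$ is the message of client $i$ and $\mathbb E_u$ is expectation under $Q_u$. Let $\xi_b(u)=\mathbb E_uT_b$. Each $\xi_b(k,\cdot)$ is affine in the sampled distribution.

For $a,a'\ge0$, the quantity $(a-a')^2/(a+a')$ lies between $(\sqrt a-\sqrt{a'})^2$ and twice that value. Together with (5), this gives $\sum_{i\in b}\mathbb E_{u_0}t_i^2\le6$ and $\xi_b(u_1)\ge1$. Thus

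$$\xi_b(u_0)=0,\qquad\xi_b(u_1)\ge1,\qquad\xi_b(k,0)=\sum_{j=1}^q\lambda_j\xi_b(k,j).\tag{7}$$

Let $u\in S$. Since $|t_i|\le1$ and $p_u\le2p_{u_0}+2(\sqrt{p_u}-\sqrt{p_{u_0}})^2$,

$$\operatorname{Var}_uT_b\le\sum_{i\in b}\mathbb E_ut_i^2\le12+2\Delta^2.$$

Factoring $p_u-p_{u_0}$ as a difference of squares and applying Cauchy–Schwarz gives $|\xi_b(u)|\le\Delta\sqrt{36+4\Delta^2}$. Therefore

$$(\mathbb E_uT_b^2)^{1/2}=O(\Delta^2).\tag{8}$$

*Step 4: Independent statistics with the same mean.* Regard each $\xi_b$ as a vector in $\mathbb R^S$. Choose from these vectors a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Remove the chosen blocks, of which there are at most $N$, and repeat on the rest, for $K$ rounds in total. At least one block is left over. Call its vector $\xi$.

Express $\xi$ in the $r$th basis, and let $Z_r$ be the same combination of the statistics $T_b$. The variables $Z_1,\dots,Z_K$ involve disjoint sets of clients. Under each $Q_u$ with $u\in S$, they are thus independent, and each has mean exactly $\xi(u)$. By (8), their $L^2$ norms have a common bound $B=O(N\Delta^2)=O(\ell^4)$. In particular, $|\xi(u)|\le B$. For $r\le K$,

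$$\sum_{k\in\mathcal C}\Big(\frac{\xi(k,j)}B\Big)^r=\int\frac{Z_1\cdots Z_r}{B^r}\,dA_j.$$

The square of the integrand has integral at most $K$ under each $A_j$. By (6) and Cauchy–Schwarz, the power sums for $j$ and for $0$ differ by at most

$$\eta=(4KN^2e^{-\ell})^{1/2}\le1.$$

*Step 5: The contradiction.* Let $v_j=(\xi(k,j))_{k\in\mathcal C}$. We have $\eta^{1/|\mathcal C|}\le\eta^{1/K}=O(e^{-\ell/(2K)})$. Lemma 5, applied to $v_j/B$ and $v_0/B$, gives permutation matrices with

$$\|v_j-\Pi_jv_0\|\le\rho,\qquad\rho=O\big(\ell^7e^{-\ell/(2K)}\big).$$

By (7), $v_0=\sum_j\lambda_jv_j$, so $\|v_0-\sum_j\lambda_j\Pi_jv_0\|=O(\rho)$. Lemma 6 and (7) now yield

$$1\le\xi(u_1)-\xi(u_0)\le2\max_j\|v_j-v_0\|\le\rho\,e^{O(K^2\ln(2K))}.$$

Taking logarithms and substituting the value of $\ell$, we obtain

$$\tfrac12C_0K^2\ln(2K)\le7\ln C_0+O\big(K^2\ln(2K)\big).$$

For sufficiently large $C_0$, this is false for every $K\ge1$. ∎

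## V. Discussion and Future Work

Theorem 1 shows that, with a bounded key, asking for vanishing privacy error is no easier than asking for perfect privacy. Corollary 3 shows that the growth of the key can change under an arbitrarily small perturbation of the hypotheses.

Three questions remain. First, our constructions do not use full support, but our converse proofs do. We do not know whether zero probabilities allow further problems to be solved with a bounded key. Second, for almost every convex quadrilateral, the ratio $\kappa(\varepsilon)/\log\log(1/\varepsilon)$ is asymptotically between $1/3$ and $1$, and we have not determined it more precisely. Third, we do not know whether every pair with $\kappa(\varepsilon)=O(\log\log(1/\varepsilon))$ is spherical.

## References

[1] G. R. Kurri, V. Narayanan, V. M. Prabhakaran and K. R. Sahasranand, "Secure distributed hypothesis testing," arXiv:2605.29760, 2026.

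[2] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," in *Proc. STOC*, 1994.

[3] R. Eriguchi and K. Shinagawa, "Efficient multiparty private simultaneous messages for symmetric functions," in *Proc. EUROCRYPT*, 2025.

[4] A. Andoni, T. Malkin and N. S. Nosatzki, "Two party distribution testing: Communication and security," arXiv:1811.04065.

[5] V. Narayanan, M. Mishra and V. M. Prabhakaran, "Private two-terminal hypothesis testing," arXiv:2005.05961.

[6] I. Leader, P. A. Russell and M. Walters, "Transitive sets in Euclidean Ramsey theory," *J. Combin. Theory Ser. A*, vol. 119, pp. 382–396, 2012.

[7] I. Leader, P. A. Russell and M. Walters, "Transitive sets and cyclic quadrilaterals," *J. Combin.*, vol. 2, pp. 457–462, 2011.

[8] OpenAI, "A classification of finite Euclidean Ramsey configurations," preprint, github.com/openai/math, 2026.

[9] S. L. Gordon, B. Mazaheri, Y. Rabani and L. J. Schulman, "Source identification for mixtures of product distributions," arXiv:2012.14540.

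[10] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.

[11] S. Chen and A. Moitra, "Beyond the low-degree algorithm: Mixtures of subcubes and their applications," arXiv:1803.06521.

[12] D. M. Kane, "Small designs for path connected spaces and path connected homogeneous spaces," arXiv:1112.4900.

## Appendix

### Missing Details in Proof of Theorem 2

*Proof of Lemma 4.* Let $x_1,\dots,x_s$ be the distinct vectors among the $\phi(\mu)$. Each has a well-defined class $c_i$, because $\phi$ is separating.

These vectors share a nonzero last coordinate. Hence $|\langle x_i,x_j\rangle|<1$ for $i\ne j$, and no nonzero difference $x_i-x_{i'}$ is parallel to any $x_j$. We can therefore fix $a>0$ with $|\langle x_i,x_j\rangle|+a<1$ for all $i\ne j$. We can also fix unit vectors $e_j\perp x_j$ such that, for each $j$, the numbers $\langle e_j,x_i\rangle$, $i\in[s]$, are distinct. In particular, they are nonzero for $i\neq j$.

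Put $\eta=1/(12s)$. For a large integer $M$, cut $[-1,1]$ into cells of length $1/M$. The *core* of a cell consists of its points at distance at least $\eta/M$ from both endpoints. Call a point *deep* if this distance is at least $3\eta/M$. Colour the cells independently and uniformly with $0$ and $1$.

Fix $j$ and $t\in[-1,1]$, and let $w=tx_j+\theta e_j$ for $\theta\in[0,a]$. As $\theta$ varies, the numbers $\langle w,x_i\rangle$ with $i\ne j$ move in $(-1,1)$ with fixed, distinct, nonzero velocities. They are thus deep points of distinct cells for a set of $\theta$ of measure at least

$$a(1-6s\eta)-O(1/M)=a/2-O(1/M).$$

For each $\theta$, the values $\theta'$ that use one of the same cells have measure $O(1/M)$. We can therefore greedily select $\Omega(M)$ values from this set whose cells are all distinct. With probability $1-e^{-\Omega(M)}$, one of the selected values puts $\langle w,x_i\rangle$ in a cell of colour $c_i$ for every $i\ne j$. These estimates are uniform in $t$.

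For large $M$, a union bound gives a colouring for which this holds for all $j$ and for all $t$ in an $(\eta/M)$-net of $[-1,1]$ of size $O(M)$. Fix $M$ and this colouring. Let $T_b$ be the union of the cores of colour $b$. Both sets are nonempty, since both classes occur among the $c_i$. Put

$$\mathcal P=\{w:\|w\|\le3,\ \langle w,x_i\rangle\in T_{c_i}\text{ for all }i\}.$$

Let $t\in T_{c_j}$. Take the point $w$ found for a nearest net point, and move it along $x_j$, by at most $\eta/M$, onto the hyperplane $\langle w,x_j\rangle=t$. By deepness, the ball of radius $\eta/M$ around the new point, within this hyperplane, lies in $\mathcal P$. The $(m-1)$-dimensional volume $V_j(t)$ of this slice of $\mathcal P$ therefore lies between two positive constants.

For $\phi(\mu)=x_j$, give $\pi_\mu$ the density

$$\frac1{|T_{c_j}|\,V_j(\langle w,x_j\rangle)}$$

on $\mathcal P$, where $|T_{c_j}|$ denotes length. This density lies between two positive constants. By Fubini's theorem it has total mass one and makes $\langle w,x_j\rangle$ uniform on $T_{c_j}$. ∎

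### Missing Details in Proof of Theorem 3

*Proof of Lemma 5.* This is a classical root perturbation argument. Let $\Delta_r$ be the absolute difference between the $r$th elementary symmetric functions of $x$ and $y$. These functions are bounded by $2^K$, and the power sums are bounded by $K$. Newton's identities give $\Delta_r\le K\max_{i<r}\Delta_i+2^K\eta$. By induction, $\Delta_r\le rK^{r-1}2^K\eta\le(2K)^K\eta$.

Put $f(z)=\prod_k(z-x_k)$, $g(z)=\prod_k(z-y_k)$ and $\rho=4K\eta^{1/K}$. Then $|f-g|<\rho^K$ on the disc $|z|\le2$. If $\rho\ge1$, the lemma is trivial. Otherwise, consider the union of the open discs of radius $\rho$ around the $x_k$. On its boundary, $|f|\ge\rho^K>|f-g|$. By Rouché's theorem, each component contains equally many roots of $f$ and $g$. Each component has diameter at most $2K\rho$, so matching the roots within components proves the lemma. ∎

*Proof of Lemma 6.* Let $J$ be the $0$–$1$ matrix whose $(k,k')$ entry is one exactly when $k$ and $k'$ lie in the same orbit of the group generated by the $\Pi_j$. Let $F$ be the space of vectors that are constant on these orbits. Define

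$$M(\lambda)=I-\sum_j\lambda_j\Pi_j+J.$$

This matrix preserves $F$ and $F^\perp$. On $F$ it equals $J$, which is invertible there. On $F^\perp$ the term $J$ vanishes.

Let $\lambda^*=(1/q,\dots,1/q)$. If $v=\frac1q\sum_j\Pi_jv$, then strict convexity of the norm forces $\Pi_jv=v$ for all $j$, so $v\in F$. Thus $M(\lambda^*)$ is invertible. Since $qM(\lambda^*)$ has integer entries, $|\det M(\lambda^*)|\ge q^{-K}$.

Fix a unit vector $\theta$ with $\sum_j\theta_j=0$. For each $K$, there are at most $(K!)^q$ polynomials $f(t)=\det M(\lambda^*+t\theta)$. Each is nonzero and has degree at most $K$. Put $s_K=K^{-3}(K!)^{-q}$. The real numbers within $s_K$ of a complex root of one of these polynomials have measure at most $2K^{-2}$.

By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of these sets. Almost every $t$ also avoids the countably many roots. For such a $t$, there is $a>0$ such that $|t-z|\ge as_K$ for every $K$ and every corresponding root $z$. Since $|z|\le|z-t|+|t|$,

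$$|f(t)|=|f(0)|\prod_z\frac{|z-t|}{|z|}\ge q^{-K}\Big(\frac{as_K}{as_K+|t|}\Big)^K\ge e^{-O(K^2\ln(2K))}.$$

Integrating in polar coordinates around $\lambda^*$ shows that such a bound holds for almost every $\lambda$.

For these $\lambda$, the operator norm of $M=M(\lambda)$ is $O(K)$. Hence

$$\|M^{-1}\|\le\frac{\|M\|^{K-1}}{|\det M|}\le e^{O(K^2\ln(2K))}.$$

Let $v'$ be the projection of $v$ onto $F^\perp$. Then $Mv'=v-\sum_j\lambda_j\Pi_jv$, while $\|\Pi_jv-v\|=\|\Pi_jv'-v'\|\le2\|v'\|$. The lemma follows. ∎

### Proof of Corollary 1

A separating affine map is nonconstant. Therefore $\|\phi(\mathrm{Ber}(p))\|^2=A(p-p^*)^2+B$ for some $A>0$ and real $p^*,B$. If the pair is finitely symmetric, this expression is constant on each class. The parameters of $\mathcal H_b$ then lie in a set $\{p^*-r_b,\,p^*+r_b\}$, which gives the stated condition.

Conversely, the stated condition provides such a centre $p^*$. Take $\phi(\mathrm{Ber}(p))=p-p^*$ and $G=\{\pm1\}$, and apply Theorem 1. ∎

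### Proof of Corollary 2

Call an affine map *good* if it sends $\mathcal H_0$ into an orbit of a finite orthogonal group.

Suppose that $\mathcal H_0$ is affinely equivalent to a subtransitive set. After placing the centroid of the ambient orbit at the origin, we obtain a good map that is injective on the affine hull of $\mathcal H_0$. Append affine coordinates whose common zero set is this hull, and let the group act trivially on them. The resulting good map is injective, so it separates $\mathcal H_0$ from every other distribution. Theorem 1 gives a bounded key.

For the converse, let the *kernel* of an affine map be the space of sum-zero directions along which it is constant. Direct sums of good maps are good, using product groups. Hence a good map $\phi$ with kernel of least dimension has its kernel contained in that of every good map.

If this kernel were nonzero, we could move a member of $\mathcal H_0$ slightly along it to obtain a full-support $\nu\notin\mathcal H_0$. No good map would separate $\nu$ from $\mathcal H_0$, so the key length against $\{\nu\}$ would be unbounded by Theorem 1. Thus $\phi$ is injective, and $\phi(\mathcal H_0)$ is the required subtransitive set. ∎

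### Proof of Corollary 3

The lower bound follows from Theorem 3 and Fubini's theorem.

For the upper bound, we may assume that every $q$ members of $\mathcal H_0$ are affinely independent. Their unique affine relation then has the form

$$\sum_{i\in I}\alpha_i\mu_i=\sum_{j\in J}\beta_j\mu_j,$$

where $I,J$ partition the indices and $\alpha,\beta$ are positive probability vectors. Convex position gives $|I|,|J|\ge2$, and so $\|\alpha\|,\|\beta\|<1$. Choose $a,b>0$ with $a^2(1-\|\alpha\|^2)=b^2(1-\|\beta\|^2)$. Using the standard bases of $\mathbb R^I$ and $\mathbb R^J$, set

$$\phi(\mu_i)=(ae_i,\,b\beta)\quad(i\in I),\qquad\phi(\mu_j)=(a\alpha,\,be_j)\quad(j\in J).$$

These vectors have equal norms and satisfy the same relation. They affinely span a space of dimension $(|I|-1)+(|J|-1)=q-1$. Thus $\phi$ extends to an injective affine map. The pair is spherical for every singleton $\mathcal H_1=\{\nu\}$, and Theorem 2 applies.

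For $q=3$, this construction places every convex quadrilateral on an ellipse. If $\nu$ lies on that ellipse, then it lies on neither diagonal line. Adding a small multiple of the product of the two diagonal equations to the equation of the ellipse gives an ellipse through $\mathcal H_0$ that misses $\nu$.

Map this ellipse to the unit circle, and use the scheme for distinct radii in $\mathbb R^2$. Its message probabilities are trigonometric polynomials of degree at most $n$ in the rotation angle, so $n+1$ equally spaced rotations reproduce the Haar average. With $n=O(\log(1/\varepsilon))$, the key length is at most $\log\log(1/\varepsilon)+O(1)$.

Finally, four points on a circle can be approximated arbitrarily well by vertices of an inscribed regular polygon. By Corollary 2, the convex quadrilaterals with bounded key length against every singleton are therefore dense. By Theorem 3, they form a null set. ∎
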